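\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\R{{\mathbb R}}
\def\bV{{\mathbf V}}
\def\argmax{\mathop{\rm arg\,max}}

\begin{document}

\title{The trinomial theorem and classification\\ from repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of deciding on a label $Y\in\{1,\dots,M\}$ by
classifying $t$ repeated observations one by one and taking a plurality vote.
Afser, Gy\"orfi and Walk bounded the error probability of this rule, with the
exact exponent, by Chernoff's method. We obtain their bound by replacing two
probabilities with their geometric mean and applying the trinomial theorem.
The proof needs no tail inequality, no exponential moment and no choice of a
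parameter. We also give short proofs that the exponent is exact and of their
two bounds for utility functions, improving one constant and correcting the
other.
\end{abstract}

\section{Introduction}

Let the label $Y$ take each of the values $1,\dots,M$, $M\ge2$, with positive
probability, and write $\PROB_j$ and $\EXP_j$ for probability and expectation
given $Y=j$. We observe feature vectors $\bV_1,\dots,\bV_t$ in $\R^d$.
Throughout, they are assumed to be independent and identically distributed
under each $\PROB_j$. A measurable function $g:\R^d\to\{1,\dots,M\}$, called
an elementary classifier, turns every observation into a vote. The question is
how often a wrong label collects the most votes.

Afser, Gy\"orfi and Walk \cite[Theorem 1]{AGW} answered it by an exponential
bound, restated as Theorem \ref{vote} below. They write the difference of two
vote counts as a sum of independent variables, apply Markov's inequality to an
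exponential of this sum, compute the moment generating function, and insert
the minimizing parameter. Cordero-Encinar and Duncan \cite[Theorem 2.2]{CD}
obtain the same bound, also by Chernoff's method \cite{Che}, for voting among
the answers of a language model. This is the simplest earlier proof known to
us. Aeeneh, Zlatanov and Yu \cite{AZY} work with Poisson counts and get a
smaller exponent, while Arnal, Cabannes and Perchet \cite{ACP} find the exact
exponent by the method of types and an information projection.

Here the bound is obtained by comparing two finite sums term by term. For two
labels this device is classical: it is the textbook way of reducing the error
of a randomized algorithm, see Sipser \cite[Lemma 10.5]{Sip}, and it is a form
of the Bhattacharyya bound, see Kailath \cite{Kai}. Our observation is that it
proves the whole theorem for every $M$, if it is applied to the true label and
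one rival and the other votes are left as they are.

Section \ref{plur} contains this proof, followed by a matching lower bound.
Section \ref{util} treats the second theorem of \cite{AGW}, in which
real-valued scores take the place of votes.

\section{Classification by plurality vote}
\label{plur}

The aggregated classifier of \cite{AGW} is
\[
\tilde g=\tilde g(\bV_1,\dots,\bV_t)=\argmax_j\sum_{i=1}^t\IND_{g(\bV_i)=j},
\]
where ties may be broken in any way. Put
\[
p_{j,\ell}=\PROB_j\{g(\bV_1)=\ell\}
\qquad\mbox{and}\qquad
\rho_{j,\ell}=1-\left(\sqrt{p_{j,j}}-\sqrt{p_{j,\ell}}\right)^2 .
\]
We use the convention $0^0=1$.

\begin{theorem}[Afser, Gy\"orfi and Walk]
\label{vote}
If $p_{j,j}>p_{j,\ell}$ whenever $\ell\ne j$, then for every $t\ge1$,
\[
\PROB\{\tilde g\ne Y\}\le\max_j\sum_{\ell\ne j}\rho_{j,\ell}^{\,t}.
\]
\end{theorem}

\begin{proof}
Fix $\ell\ne j$ and put $p=p_{j,j}$, $q=p_{j,\ell}$, $r=1-p-q$ and
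$s=\sqrt{pq}$. Since $q\le s$,
\begin{equation}
\label{key}
p^aq^b=s^{2a}q^{b-a}\le s^{a+b}\qquad\mbox{for }0\le a\le b.
\end{equation}
If $a$ votes go to $j$, $b$ votes to $\ell$ and $c$ votes elsewhere, then
$\ell$ can win only if $a\le b$. Hence
\begin{equation}
\label{sum}
\PROB_j\{\tilde g=\ell\}
\le\sum_{\substack{a+b+c=t\\ a\le b}}\frac{t!}{a!\,b!\,c!}\,p^aq^br^c
\le\sum_{a+b+c=t}\frac{t!}{a!\,b!\,c!}\,s^as^br^c
=(2s+r)^t ,
\end{equation}
and $2s+r=\rho_{j,\ell}$. Sum over $\ell\ne j$ and average over the value $j$
of $Y$.
\end{proof}

The proof explains the constant: $\rho_{j,\ell}$ is the total mass that is
left when $p$ and $q$ are both replaced by their geometric mean. It also shows
why Chernoff's method arrives at the same number. For $q>0$, dividing
(\ref{key}) by $p^aq^b$ gives $1\le e^{\beta(b-a)}$ with
$e^\beta=\sqrt{p/q}$, which is the optimal parameter used in \cite{AGW}. In
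(\ref{sum}) this parameter is never introduced, and the case $q=0$, where it is
undefined, needs no separate treatment.

The rest of this section is not needed for Theorem \ref{vote}. It uses the
symmetry in $a$ and $b$ of the second sum in (\ref{sum}). For instance, if ties
are broken uniformly at random, then the terms with $a=b$ enter the first sum
with weight at most $1/2$, and so the bound of the theorem can be halved. The
symmetry also shows that the exponent is exact, a fact deduced in \cite{AGW}
from Sanov's theorem. The argument is a simple instance of Cram\'er's change
of measure, cf.\ Dembo and Zeitouni \cite[Section 2.2]{DZ}.

\begin{prop}
\label{exact}
With the assumption of Theorem \ref{vote} and $\ln0=-\infty$,
\[
\lim_{t\to\infty}\frac1t\ln\PROB\{\tilde g\ne Y\}
=\max_{j\ne\ell}\ln\rho_{j,\ell}.
\]
\end{prop}

\begin{proof}
By Theorem \ref{vote} only a lower bound is needed. Choose $j\ne\ell$
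maximizing $\rho=\rho_{j,\ell}$ and keep the notation $p,q,r,s$. Then $q$ is
the largest of the $p_{j,k}$, $k\ne j$. If $q=0$, then $p=1$ and $\rho=0$, and
we are done. Otherwise put $\theta=\sqrt{q/p}\in(0,1)$, so that
$p^aq^b=s^{a+b}\theta^{b-a}$.

Let $(A,B,C)$ be trinomial with $t-1$ trials and probabilities
$(s/\rho,s/\rho,r/\rho)$. The variable $S=B-A$ is symmetric, and
$(\EXP|S|)^2\le\EXP S^2\le t$. An error occurs if $\ell$ has at least as many
of the first $t-1$ votes as $j$ and also receives the last vote. Therefore, by
symmetry and Jensen's inequality,
\[
\PROB_j\{\tilde g\ne j\}
\ge q\rho^{t-1}\,\EXP\{\theta^{S}\IND_{S\ge0}\}
\ge\frac q2\,\rho^{t-1}\,\EXP\{\theta^{|S|}\}
\ge\frac q2\,\rho^{t-1}\theta^{\sqrt t}.
\]
Multiply by $\PROB\{Y=j\}>0$ and take logarithms.
\end{proof}

For finite $t$ the sum in Theorem \ref{vote} cannot be replaced by its largest
term, although such a bound is stated in \cite[Theorem 1]{ACP}. Take $t=2$,
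$j=M=10$, $p_{j,j}=1/2$ and $p_{j,\ell}=1/18$ for $\ell\ne j$, and let ties go
to the smallest label. Then $\PROB_j\{\tilde g\ne j\}=3/4$, whereas
$\rho_{j,\ell}^2=49/81$.

\section{Classification by utility functions}
\label{util}

Afser, Gy\"orfi and Walk \cite[Theorem 2]{AGW} also studied the rule
\[
\widehat g=\argmax_j\sum_{i=1}^t h_j(\bV_i),
\]
where $h_1,\dots,h_M:\R^d\to\R$ are measurable and each $h_j(\bV_1)$ is
integrable. For bounded utilities they invoke Hoeffding's inequality. The case
of it that is needed follows from (\ref{key}) and the convexity step of
Hoeffding \cite{Hoe}. Under a moment condition we keep their Bernstein-type
expansion, but an explicit parameter replaces the minimization.

\begin{theorem}
\label{score}
Suppose that
$\delta=\min_{j\ne\ell}\EXP_j\{h_j(\bV_1)-h_\ell(\bV_1)\}$ is positive.

\noindent\textbf{a)} If $|h_j-h_\ell|\le L$ for all $j,\ell$, then
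\[
\PROB\{\widehat g\ne Y\}
\le(M-1)\left(1-\frac{\delta^2}{L^2}\right)^{t/2}
\le(M-1)\,e^{-t\delta^2/(2L^2)}.
\]
\textbf{b)} If $\EXP_j|h_\ell(\bV_1)|^k\le c_1^k\,k!$ for all $j,\ell$ and all
integers $k\ge1$, then
\[
\PROB\{\widehat g\ne Y\}\le(M-1)\left(1-\frac{\delta^2}{24c_1^2}\right)^t .
\]
\end{theorem}

\begin{proof}
Fix $\ell\ne j$ and put $W_i=h_j(\bV_i)-h_\ell(\bV_i)$. The decision
$\widehat g=\ell$ implies the event $F=\{W_1+\dots+W_t\le0\}$, so it suffices to
bound $\PROB_j(F)$.

\textbf{a)} Put $Z_i=(1+W_i/L)/2\in[0,1]$, $p=\EXP_jZ_1$, $q=1-p$ and
$s=\sqrt{pq}$. Then $p-q\ge\delta/L$. If $q=0$, then $\PROB_j(F)=0$, so let
$q>0$. On $F$ the real numbers $a=\sum_iZ_i$ and $b=t-a$ satisfy $a\le b$.
Thus (\ref{key}) and the weighted inequality of arithmetic and geometric means
give, on $F$,
\[
s^t\le\frac{s^{2t}}{p^aq^b}=\prod_{i=1}^tq^{Z_i}p^{1-Z_i}
\le\prod_{i=1}^t\bigl(qZ_i+p(1-Z_i)\bigr).
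\]
The last product is nonnegative and has mean $(2s^2)^t$. Hence
$\PROB_j(F)\le(2s)^t$, and $(2s)^2=1-(p-q)^2\le1-\delta^2/L^2$.

\textbf{b)} By Minkowski's inequality $\EXP_j|W_1|^k\le(2c_1)^kk!$. In
particular $\delta\le2c_1$, so $x=\delta/(8c_1)\le1/4$. For $\beta=x/(2c_1)$ we
have $\beta\delta=4x^2$, and
\[
\EXP_je^{-\beta W_1}\le1-4x^2+\sum_{k\ge2}x^k\le1-\frac83x^2
=1-\frac{\delta^2}{24c_1^2}.
\]
Now take expectations in $\IND_F\le\prod_ie^{-\beta W_i}$.
\end{proof}

Part b) implies \cite[Theorem 2b]{AGW}. The bound given there is
$(M-1)(1-\gamma)^t$ with
\[
\gamma=\frac{4c_1+\delta}{2c_1}
\left(1-2\sqrt{\frac{c_1}{4c_1+\delta}}\right)^2
=\frac{\delta^2}{2c_1^2\bigl(2+\sqrt{4+\delta/c_1}\bigr)^2},
\]
and $0<\delta\le2c_1$ places $\gamma$ between $\delta^2/(40c_1^2)$ and
$\delta^2/(32c_1^2)$.

In \cite[Theorem 2a]{AGW} the bound $(M-1)e^{-t\delta^2/(2K^2)}$ is asserted
for $|h_j|\le K$. Part a) proves it for $0\le h_j\le K$, but for $|h_j|\le K$
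it gives only the exponent $\delta^2/(8K^2)$. The printed assertion is in fact
false. Let $M=2$ and $d=1$, let the observations be $\pm1$ valued with
\[
\PROB_1\{\bV_1=1\}=\PROB_2\{\bV_1=-1\}=p>1/2,
\]
and take $h_1=-h_2=\mathrm{sign}$. Then $K=1$, $\delta=2(2p-1)$, and
$\widehat g$ is the majority vote. For $p=3/4$ and $t=5$ its error probability
is $106/1024>0.1$, while the asserted bound is $e^{-5/2}<0.09$. By Proposition
\ref{exact} the true exponent in this example is $-\frac12\ln(1-\delta^2/4)$.
Letting $p\downarrow1/2$ shows that the constant $8$ is best possible.

\begin{thebibliography}{9}

\bibitem{AZY}
S.~Aeeneh, N.~Zlatanov and J.~Yu.
New bounds on the accuracy of majority voting for multi-class classification.
arXiv:2309.09564, 2023.

\bibitem{AGW}
H.~Afser, L.~Gy\"orfi and H.~Walk.
Repeated observations for classification.
arXiv preprint, July 2023.

\bibitem{ACP}
C.~Arnal, V.~Cabannes and V.~Perchet.
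Mode estimation with partial feedback.
arXiv:2402.13079, 2024.

\bibitem{Che}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
{\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{CD}
P.~Cordero-Encinar and A.~B.~Duncan.
Certified self-consistency: statistical guarantees and test-time training for
reliable reasoning in LLMs.
arXiv:2510.17472, 2025.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
{\em Large Deviations Techniques and Applications}, 2nd edition.
Springer, 1998.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kai}
T.~Kailath.
The divergence and Bhattacharyya distance measures in signal selection.
{\em IEEE Transactions on Communication Technology}, 15:52--60, 1967.

\bibitem{Sip}
M.~Sipser.
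{\em Introduction to the Theory of Computation}, 3rd edition.
Cengage Learning, 2013.

\end{thebibliography}

\end{document}
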